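\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Iinf}{\mathscr{I}^{\infty}_{XY}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Undecidability of the Asymptotic Mutual Information Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic mutual information region of a finite-alphabet 2-DMS $(X,Y)$ consists of the triples $\frac1n(I(X^n;U),\,I(Y^n;U),\,I(X^n,Y^n;U))$ over all $n$ and $U$. Li and El Gamal gave a single-letter description of its closure and left open which boundary points belong to the region itself. We show how far their description can be completed. For every source, the region contains all of its closure outside at most five line segments, and for almost every source on two alphabets of equal size we determine it exactly. In general, however, no algorithm can complete the description. We construct a computable family of sources, with strictly positive rational probabilities and growing alphabets, for which we determine the region except for one explicit point, and membership of this point is undecidable. The point is the supremal rate $r$ of disclosure under perfect privacy. For these sources every block length $n$ allows the disclosure of $nr-1$ bits, yet it is undecidable whether some block length allows $nr$ bits.
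\end{abstract}

\section{Introduction}

For a two-component discrete memoryless source (2-DMS) $(X,Y)$, Li and El Gamal~\cite{egw} defined the \emph{mutual information region}
\[
\mathscr{I}_{XY}=\bigcup_{p_{U|XY}}\big\{(I(X;U),\,I(Y;U),\,I(X,Y;U))\big\}.
\]
It is equivalent to the rate region of a Gray--Wyner system~\cite{gw} to which two decoders with causal side information are added. Wyner's common information, the K\"orner graph entropy and the privacy funnel can all be read off its boundary. When the side information is noncausal, the same role is played by the closure of the \emph{asymptotic mutual information region} $\Iinf=\bigcup_{n\ge1}\frac1n\mathscr{I}_{X^n,Y^n}$. This closure has the single-letter description~\cite[Proposition~4]{egw}
\begin{equation}
\cl(\Iinf)=\big(\mathscr{I}_{XY}+\{(t,t,t):t\le0\}\big)\cap\big([0,\infty)^2\times\mathbb{R}\big).\label{eq:closure}
\end{equation}
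Li and El Gamal pointed out that~\eqref{eq:closure} leaves open which boundary points lie in $\Iinf$. The question matters because on the boundary a constraint that holds exactly, such as zero leakage, can cost more than one that holds up to $o(n)$ bits.

We determine how far~\eqref{eq:closure} can be improved. Our first result is that all points of the closure outside at most five line segments belong to $\Iinf$. Together with three simple tests on these segments, this gives $\Iinf$ exactly for almost every source with $|\mathcal{X}|=|\mathcal{Y}|$.

Our main result is that no effective description covers all sources. One of the five segments is governed by the maximum rate for perfect privacy,
\[
G_{R^*}(X\to Y)=\max_{U:\,X-Y-U,\;U\ind X}I(Y;U).
\]
We construct sources with strictly positive rational probabilities, each with an explicit number $r$, such that
\[
nr-1\le G_{R^*}(X^n\to Y^n)\le nr\qquad\text{for all }n.
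\]
We determine their regions $\Iinf$ apart from the point $(0,r,r)$. That point belongs to the region if and only if a given element of a finitely presented group survives in some finite quotient, which is undecidable. In particular, the block length needed to reach a point of $\Iinf$ has no computable bound. The alphabets of these sources grow with the presentation of the group.

The region $\mathscr{I}_{XY}$ was recently studied, under the name extension profile, by Matveev and Romashchenko~\cite{mr}, whose multi-letter limit is also a closed set. Perfect privacy was investigated in~\cite{aal,cmm}, and Rassouli and G\"und\"uz~\cite{rg} reduced $G_{R^*}$ to a linear program, which applies at each fixed block length. Coban, Shkel and Telatar~\cite{cst} studied when a single letter gives $G_{R^*}=H(Y|X)$. The lengths at which a graph can attain its Shannon capacity were examined in~\cite{attain}. Undecidability is known for problems with many random variables~\cite{li,ky}, for channels with memory~\cite{epg} and for quantum channels~\cite{qcap}. Here there are only two classical memoryless sources and one auxiliary random variable.

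Our proof borrows several ideas. Encoding a group by relations among projections follows Slofstra~\cite{slofstra} and Fritz~\cite{fritz}, and finite quotients were used for entropy problems by K\"uhne and Yashfe~\cite{ky}. Representing sequences by product vectors goes back to Lov\'asz~\cite{lovasz}. The upper bound $nr$ has the form of the order-$\infty$ resolvability rate of Yu and Tan~\cite{yt}. Two further ingredients are needed for a memoryless source. One is a realization of the projections by product vectors that fills a computable fraction of the space. The other is a relay by which one such realization serves all the letters of a block.

Section~\ref{sec:boundary} locates the points that can be missing from $\Iinf$. Section~\ref{sec:undec} constructs the sources and proves undecidability.

\subsection{Notation}

All alphabets are finite, all symbols have positive marginal probability, and logarithms are binary. We write $[a:b]$ for the integers from $a$ to $b$, $\one\{\cdot\}$ for an indicator, and $\Id$ for an identity matrix. A \emph{projection} is an orthogonal projection on a finite-dimensional real inner product space. Recall that a sum of projections is a projection if and only if their ranges are mutually orthogonal.

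As in~\cite{egw}, a point $v=(v_X,v_Y,v_{XY})$ also has the coordinates
\[
\alpha=v_{XY}-v_Y,\qquad\beta=v_{XY}-v_X,\qquad\gamma=v_X+v_Y-v_{XY}.
\]
Thus $\alpha$ stands for $I(X;U|Y)$ and $\beta$ for $I(Y;U|X)$, and we have $v_X=\alpha+\gamma$ and $v_Y=\beta+\gamma$.

\section{Boundary of the Asymptotic Mutual Information Region}\label{sec:boundary}

Table~\ref{tab:edges} defines three subsets $\mathscr{E}_1,\mathscr{E}_2,\mathscr{E}_3$ of $\cl(\Iinf)$. Let $\mathscr{E}'_1,\mathscr{E}'_2,\mathscr{E}'_3$ be obtained by exchanging the roles of $X$ and $Y$, and let $\mathscr{E}$ be the union of all six. Each is the intersection of $\cl(\Iinf)$ with a line. The set $\mathscr{E}_3$ is empty if $H(X)>H(Y)$, and $\mathscr{E}_3=\mathscr{E}'_3$ if $H(X)=H(Y)$. Hence $\mathscr{E}$ is a union of at most five segments.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Set & Equations & Exact constraints on $U$ & Setting\\
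\hline\hline
$\mathscr{E}_1$ & $v_X=0,\ \alpha=0$ & $U\ind X^n$,\ \ $X^n-Y^n-U$ & Perfect privacy~\cite{aal,cmm}\\
\hline
$\mathscr{E}_2$ & $\beta=0,\ \alpha=H(X|Y)$ & $U-X^n-Y^n$,\ \ $H(X^n|Y^n,U)=0$ & Zero-error coding with side information~\cite{ao}\\
\hline
$\mathscr{E}_3$ & $v_X=0,\ \alpha=H(X|Y)$ & $U\ind X^n$,\ \ $H(X^n|Y^n,U)=0$ & Perfect secrecy with key $Y^n$\\
\hline
\end{tabular}
\smallskip
\caption{The segments on which points of the closure can be missing.}\label{tab:edges}
\end{table}

\begin{thm}\label{thm:edges}
For every 2-DMS $(X,Y)$, we have $\cl(\Iinf)\setminus\mathscr{E}\subseteq\Iinf$.
\end{thm}

Appendix~\ref{app:edges} contains the proof. Adding the points given by $U=\emptyset$, $U=X$ and $U=Y$, we obtain the single-letter inner bound
\[
\mathscr{J}_{XY}=\big(\cl(\Iinf)\setminus\mathscr{E}\big)\cup\big\{(0,0,0),\ (H(X),I(X;Y),H(X)),\ (I(X;Y),H(Y),H(Y))\big\}\subseteq\Iinf.
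\]
The next proposition gives conditions under which a segment contributes nothing more.

\begin{prop}\label{prop:tests}
The following statements hold, as do those obtained by exchanging $X$ and $Y$.
\begin{enumerate}
\item Perfect privacy. If the vectors $p_{X|Y}(\cdot|y)$, $y\in\mathcal{Y}$, are linearly independent, then $\Iinf\cap\mathscr{E}_1=\{(0,0,0)\}$.
\item Zero error. If $p_{XY}$ is strictly positive, then $\Iinf\cap\mathscr{E}_2=\{(H(X),I(X;Y),H(X))\}$.
\item Perfect secrecy. If $\sum_xp(y|x)>1$ for some $y$, then $\Iinf\cap\mathscr{E}_3=\emptyset$.
\item Generic sources. If $|\mathcal{X}|=|\mathcal{Y}|\ge2$, then $\Iinf=\mathscr{J}_{XY}$ for Lebesgue almost every $p_{XY}$.
\end{enumerate}
\end{prop}

The first three parts are elementary, and the single-letter form of the first is well known~\cite{cmm,rg}. We verify all four in Appendix~\ref{app:tests}.

\section{An Undecidable Boundary Point}\label{sec:undec}

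We now show that the description cannot be completed even when only one point is in doubt.

\begin{thm}\label{thm:main}
There is a computable sequence of pairs $(p_{XY},r)$, where $p_{XY}$ is a strictly positive rational pmf and $r>0$ is a rational linear combination of logarithms of integers, with the following properties.
\begin{enumerate}
\item Rate. Each pair satisfies $nr-1\le G_{R^*}(X^n\to Y^n)\le nr$ for all $n\ge1$.
\item Region. Each pair satisfies
\[
\Iinf\setminus\{(0,r,r)\}=\mathscr{J}_{XY}\cup\{(0,t,t):0\le t<r\}.
\]
\item Undecidability. No algorithm decides, given a pair in the sequence, whether $(0,r,r)\in\Iinf$, or equivalently whether $G_{R^*}(X^n\to Y^n)=nr$ for some $n$.
\item Block length. Among the pairs for which such an $n$ exists, the least one is not bounded by any computable function of the pair.
\end{enumerate}
\end{thm}

We first restate perfect privacy in linear terms, then introduce the undecidable problem, and finally join the two.

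\subsection{Designs}\label{sub:designs}

Let $p_Y$ be a strictly positive rational pmf. Let $\mathcal{V}$ be a space of real functions on $\mathcal{Y}$ that contains the constants and has a rational basis. Choose a rational basis $1,\chi_1,\ldots,\chi_d$ with $\E\chi_x(Y)=0$, put $\chi_0=-\sum_{x=1}^d\chi_x$, and define
\begin{equation}
p(x|y)=\frac1{d+1}+\epsilon\chi_x(y),\qquad x\in[0:d],\label{eq:channel}
\end{equation}
where $\epsilon>0$ is rational and small enough that all entries are positive. Then $X$ is uniform, and the functions $p(x|\cdot)$ form a basis of $\mathcal{V}$.

Call a pmf $q$ on $\mathcal{Y}^n$ a \emph{design} if
\begin{equation}
\sum_{y^n}q(y^n)\prod_{i=1}^nf_i(y_i)=\prod_{i=1}^n\E f_i(Y)\qquad\text{for all }f_1,\ldots,f_n\in\mathcal{V}.\label{eq:design}
\end{equation}
If $X^n-Y^n-U$, then $U\ind X^n$ if and only if every posterior $p_{Y^n|U=u}$ is a design.

Suppose that each $y$ has a \emph{peak function} of height $\nu(y)>0$, that is, a nonnegative $f\in\mathcal{V}$ with $\E f(Y)=1$ and $f(y)=\nu(y)$. Substituting peak functions in~\eqref{eq:design} gives $q(y^n)\le\prod_i\nu(y_i)^{-1}$. Call $q$ \emph{tight} if equality holds wherever $q(y^n)>0$. Taking logarithms and averaging, we see that every $U$ with $X^n-Y^n-U$ and $U\ind X^n$ satisfies
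\begin{equation}
I(Y^n;U)\le n\big(H(Y)-\E\log\nu(Y)\big),\label{eq:peak}
\end{equation}
with equality if and only if all its posteriors are tight.

\subsection{Systems of projections}

A \emph{system} consists of an integer $N\ge4$, a finite set $\mathcal{L}\subseteq\mathbb{Q}^N$, and rational numbers $\lambda_1,\ldots,\lambda_N\in(0,1)$. A \emph{solution} is a tuple of projections $F_1,\ldots,F_N$ on a common space such that
\[
\sum_{t=1}^Nc_tF_t=0\qquad\text{for all }c\in\mathcal{L}.
\]
For $j\in\mathbb{Z}_6$, let $e_j=(\cos(j\pi/6),\,\sin(j\pi/6))^T$, which is defined up to sign, and write $e_{j^m}=e_{j_1}\otimes\cdots\otimes e_{j_m}$. A solution on $(\mathbb{R}^2)^{\otimes m}$ is a \emph{product solution} if each $F_t$ is diagonal in an orthonormal basis made of vectors $e_{j^m}$. The basis may depend on $t$.

An element $w$ of a group \emph{survives} if some homomorphism to a finite group does not send $w$ to the identity. Bridson and Wilton~\cite{bw} proved that no algorithm decides whether a finitely presented group has a nontrivial finite quotient. Hence no algorithm decides, given a finite presentation and one of its generators $w$, whether $w$ survives. This consequence goes back to Slobodskoi~\cite{slob}.

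\begin{prop}\label{prop:system}
From a finite presentation and a generator $w$, one can compute a system with the following properties.
\begin{enumerate}
\item Soundness. If some solution has $F_1\ne0$, then $w$ survives.
\item Completeness. If $w$ survives, then for some $m$ there is a random product solution on $(\mathbb{R}^2)^{\otimes m}$ with $\E\tr F_t=2^m\lambda_t$ for all $t$.
\end{enumerate}
\end{prop}

The numbers $\lambda_t$ do not depend on the finite quotient, although $m$ does. We prove the proposition in Appendix~\ref{app:system}.

\subsection{Construction of the source}\label{sub:source}

Each letter has a component $J$ that contributes one tensor factor $\mathbb{R}^2$. With probability $1/2$ it also has two components $A$ and $B$. Meeting~\eqref{eq:peak} on $A$ requires a solution of the system. The component $B$ is a relay, which can stand in for a solution at another letter but not at its own. One solution will therefore be both necessary and sufficient for a whole block.

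\smallskip
\noindent\textbf{The component $A$.}
Let $\mathcal{A}=[1:N]\times\{0,1\}$. Put $\lambda_{(t,1)}=\lambda_t$ and $\lambda_{(t,0)}=1-\lambda_t$. Likewise, for a solution put $F_{(t,1)}=F_t$ and $F_{(t,0)}=\Id-F_t$. Let $A=(T,S)$ have pmf $p_A(a)=\lambda_a/N$. Let $\mathcal{P}$ be the polytope of functions $\pi:\mathcal{A}\to[0,1]$ with
\[
\pi(t,0)+\pi(t,1)=1\ \text{ for all }t,\qquad\sum_tc_t\pi(t,1)=0\ \text{ for all }c\in\mathcal{L}.
\]
Call the system \emph{admissible} if there are $\pi_a\in\mathcal{P}$, $a\in\mathcal{A}$, such that
\begin{equation}
\pi_a(a)=1\ \text{ for all }a,\qquad\sum_ap_A(a)\pi_a(a')=\lambda_{a'}\ \text{ for all }a'.\label{eq:adm}
\end{equation}
Admissibility is decidable by linear programming. If $w$ survives, then the system of Proposition~\ref{prop:system} is admissible, since we may take $\pi_a(a')=\E\tr(F_aF_{a'})/(2^m\lambda_a)$. Survival therefore remains undecidable among instances with admissible systems. The sequence in Theorem~\ref{thm:main} runs over these instances, and we now fix one of them.

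Let $\mathcal{V}_A$ be the span of the functions $\one\{T=t\}$, $t\in[1:N]$, and $c_TS$, $c\in\mathcal{L}$. By~\eqref{eq:adm}, the function $a\mapsto\lambda_a$ lies in $\mathcal{P}$, so $\E[c_TS]=0$. Checking on the spanning functions, we find that every $\phi\in\mathcal{V}_A$, every $\pi\in\mathcal{P}$ and every solution satisfy
\begin{equation}
\sum_a\phi(a)\pi(a)=N\,\E\phi(A),\qquad\sum_a\phi(a)F_a=N\,\E[\phi(A)]\,\Id.\label{eq:VA}
\end{equation}

\smallskip
\noindent\textbf{The component $B$.}
Choose $K\ge1$ so that all $Kp_A(a)$ are integers. Let $\mathcal{B}$ be the set of sequences $b=(b(1),\ldots,b(K))\in\mathcal{A}^K$ of type $p_A$, and let $B$ be uniform on $\mathcal{B}$. Let $\Omega$ be the polytope of functions $\omega:\mathcal{B}\to[0,\infty)$ whose marginals
\[
a\mapsto\sum_{b:\,b(k)=a}\omega(b),\qquad k\in[1:K],
\]
all lie in $\mathcal{P}$. The constant $\omega_0=N/|\mathcal{B}|$ belongs to $\Omega$. Let $\Psi$ be the span of $\{\omega-\omega_0:\omega\in\Omega\}$.

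\begin{prop}\label{prop:relay}
The component $B$ has the following properties.
\begin{enumerate}
\item Orthogonality. $\E[\psi(B)\phi(B(k))]=0$ for all $\psi\in\Psi$, $\phi\in\mathcal{V}_A$ and $k\in[1:K]$. In particular, $\E\psi(B)=0$.
\item Peaks. For each $b\in\mathcal{B}$ there is $\omega_b\in\Omega$ with $\omega_b(b)=1$.
\end{enumerate}
\end{prop}

\begin{IEEEproof}
By~\eqref{eq:VA}, $\sum_b\omega(b)\phi(b(k))=N\,\E\phi(A)$ for every $\omega\in\Omega$. Subtracting the same identity for $\omega_0$ gives the first part.

For the second part, consider the nonnegative $K\times|\mathcal{A}|$ matrix with entries
\[
\frac{\pi_{b(k)}(a)-\one\{a=b(k)\}}{N-1}.
\]
Its rows sum to $1$. By~\eqref{eq:adm}, column $a$ sums to $(K\lambda_a-Kp_A(a))/(N-1)=Kp_A(a)$. A transportation polytope with integer margins has integer vertices, and here these are the matrices $\one\{a=b'(k)\}$ with $b'\in\mathcal{B}$. Hence some pmf $\mu$ on $\mathcal{B}$ has the rows of our matrix as its marginals. Put $\omega_b(b')=\one\{b'=b\}+(N-1)\mu(b')$. Its $k$-th marginal is $\pi_{b(k)}$, so $\omega_b\in\Omega$. Finally, $1\le\omega_b(b)\le\pi_{b(1)}(b(1))=1$.
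\end{IEEEproof}

\smallskip
\noindent\textbf{The source.}
Let $Z$ equal a blank symbol $\star$ with probability $1/2$, and otherwise let $Z=(A,B)$ with $A\ind B$. Let $J$ be uniform on $\mathbb{Z}_6$ and independent of $Z$, and put $Y=(Z,J)$. Let $\mathcal{V}_Z$ consist of the functions $f$ with $f(\star)$ arbitrary and
\begin{equation}
f(a,b)=\phi(a)+\psi_a(b),\qquad\text{where }\phi\in\mathcal{V}_A\text{ and }\psi_a\in\Psi\text{ for each }a.\label{eq:VZ}
\end{equation}
Let $\mathcal{V}_J$ consist of the functions $j\mapsto e_j^TMe_j$ with $M$ a symmetric $2\times2$ matrix. It is spanned by the rational-valued functions $j\mapsto(e_i^Te_j)^2$, $i\in\mathbb{Z}_6$. We take $\mathcal{V}=\mathcal{V}_Z\otimes\mathcal{V}_J$ and define $X$ by~\eqref{eq:channel}. Since $\Omega$ is an explicit rational polytope, $p_{XY}$ is computable from the system. Finally, we set
\[
r=\log3+\tfrac12H(A).
\]

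\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\emph{Upper bound.}
Since $\E[e_Je_J^T]=\Id/2$, the function $2(e_j^Te_J)^2$ has mean $1$, and it equals $2$ at $J=j$. The function $2\cdot\one\{Z=\star\}$ has mean $1$ and equals $2$ at $\star$. For $z=((t,s),b)$, the function $2|\mathcal{B}|\,\one\{Z\ne\star,\,T=t\}\,\omega_b(B)$ lies in $\mathcal{V}_Z$, has mean $1$, and equals $2|\mathcal{B}|$ at $z$. Their products are peak functions with heights
\[
\nu(\star,j)=4,\qquad\nu((a,b),j)=4|\mathcal{B}|.
\]
We have $H(Y)=\log6+1+\frac12(H(A)+\log|\mathcal{B}|)$, so $H(Y)-\E\log\nu(Y)=r$. By~\eqref{eq:peak}, $G_{R^*}(X^n\to Y^n)\le nr$, with equality if and only if $p_{Y^n}$ is a mixture of tight designs.

We next show that equality holds for all $n\ge m$ if $w$ survives.

\smallskip
\noindent\emph{Generation of $U$.}
Take the random product solution of Proposition~\ref{prop:system} and tensor it with the identity on $n-m$ further factors. Fix a product eigenbasis for each $F_t$. Then rotate the $i$-th factor through the angle $\rho_i\pi/6$, where $\rho^n$ is uniform on $\mathbb{Z}_6^n$ and independent of the solution. The result is again a product solution. Let $U$ consist of this rotated solution with its bases, of indices $k_1,\ldots,k_n$ uniform on $[1:K]$, and of an index $t_0$ uniform on $[1:N]$, all independent.

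\smallskip
\noindent\emph{Generation of $Y^n$ given $U$.}
Choose the set $\mathcal{D}\subseteq[1:n]$ of nonblank positions uniformly, and let $l=|\mathcal{D}|$. If $l=0$, let $e_{J^n}$ be uniform on the basis of $F_1$. Otherwise denote the nonblank letters, in order, by $(A_1,B_1),\ldots,(A_l,B_l)$, and generate them in three steps, each with fresh randomness.
\begin{enumerate}
\item Draw $T_1$ uniformly from $[1:N]$, and draw $e_{J^n}$ uniformly from the basis of $F_{T_1}$. Let $S_1$ be its eigenvalue, and put $A_1=(T_1,S_1)$.
\item For $h=1,\ldots,l-1$, draw $B_h$ uniformly from $\mathcal{B}$ and put $A_{h+1}=B_h(k_h)$.
\item Draw $B_l$ uniformly from the $|\mathcal{B}|/N$ sequences with $b(1)\in\{t_0\}\times\{0,1\}$.
\end{enumerate}
Given $U$, every possible $y^n$ has probability $4^{-n}|\mathcal{B}|^{-l}=\prod_i\nu(y_i)^{-1}$.

\smallskip
\noindent\emph{Analysis of the marginal.}
Fix $\mathcal{D}$ and average over $U$. The groups $(J^n,A_1)$, $(B_1,A_2),\ldots,(B_{l-1},A_l)$ and $B_l$ are independent, since they use independent parts of $U$. The trace condition gives $A_1\sim p_A$, and the rotation makes $J^n$ uniform and independent of $A_1$. It also makes $J^n$ uniform when $l=0$. Every sequence in $\mathcal{B}$ has type $p_A$ and $k_h$ is uniform, so $A_{h+1}\sim p_A$ independently of $B_h$. Since $t_0$ is uniform, so is $B_l$. Hence $Y^n$ is i.i.d.\ according to $p_Y$.

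\smallskip
\noindent\emph{Analysis of privacy.}
Fix $U$. The set $\mathcal{D}$ has the same distribution as under $p_{Y^n}$. To verify~\eqref{eq:design}, it is therefore enough to show that for every $\mathcal{D}$ and all $f_1,\ldots,f_l$ of the form~\eqref{eq:VZ},
\begin{equation}
\E\Big[e_{J^n}e_{J^n}^T\prod_{h=1}^lf_h(A_h,B_h)\,\Big|\,U,\mathcal{D}\Big]=2^{-n}\,\Id\,\prod_{h=1}^l\E f_h(A,B).\label{eq:goal}
\end{equation}
For $l=0$ this holds because the basis is orthonormal. For $l\ge1$, let $\phi_h\in\mathcal{V}_A$ be the first term of $f_h$ in~\eqref{eq:VZ}. Proposition~\ref{prop:relay} gives $\E f_h(A,B)=\E\phi_h(A)$ and
\begin{equation}
\E[f_h(a,B)\,\phi(B(k))]=\phi_h(a)\,\E\phi(A)\qquad\text{for all }a,\ k\text{ and }\phi\in\mathcal{V}_A.\label{eq:peel}
\end{equation}
The density of $B_l$ with respect to the uniform pmf is $\phi(b(1))$, where $\phi=N\cdot\one\{T=t_0\}$ has mean $1$. By~\eqref{eq:peel}, averaging over $B_l$ replaces $f_l(A_l,B_l)$ with $\phi_l(A_l)$. Since $A_l=B_{l-1}(k_{l-1})$, averaging over $B_{l-1}$ then replaces $f_{l-1}(A_{l-1},B_{l-1})\phi_l(A_l)$ with $\phi_{l-1}(A_{l-1})\,\E\phi_l(A)$. Continuing down to $B_1$, the product becomes $\phi_1(A_1)\prod_{h\ge2}\E\phi_h(A)$. Finally, by~\eqref{eq:VA},
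\begin{equation}
\E\big[e_{J^n}e_{J^n}^T\,\phi_1(A_1)\,\big|\,U,\mathcal{D}\big]=\frac{2^{-n}}N\sum_a\phi_1(a)F_a=2^{-n}\,\E[\phi_1(A)]\,\Id.\label{eq:seed}
\end{equation}
This proves~\eqref{eq:goal}. Thus $p_{Y^n}$ is a mixture of tight designs, and $G_{R^*}(X^n\to Y^n)=nr$.

\smallskip
\noindent\emph{Achieving $nr-1$.}
For any $n$, and whether or not $w$ survives, modify the scheme as follows. Draw $J^n$ uniformly from $\rho^n+\{0,3\}^n$, which indexes an orthonormal basis. If $l\ge1$, draw $A_1\sim p_A$ independently, and keep steps 2 and 3. The marginal of $Y^n$ is unchanged. The two ends of~\eqref{eq:seed} are still equal, so the posteriors are still designs. For $l\ge1$, the probability of $y^n$ given $U$ is now $\lambda_{A_1}\prod_i\nu(y_i)^{-1}$. Hence $I(Y^n;U)\ge nr-H(S|T)\ge nr-1$. This proves part~1.

\smallskip
\noindent\emph{Converse.}
Suppose that $G_{R^*}(X^n\to Y^n)=nr$ for some $n$. We show that $w$ survives. The pmf $p_{Y^n}$ is strictly positive and is a mixture of tight designs. So some tight design $q$ gives positive probability to a sequence in which $z_1=((1,1),b)$ for some $b$ and $z_2=\cdots=z_n=\star$.

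For each $(a,b)$, let $\mathcal{C}_{a,b}$ be the set of $j^n$ that occur under $q$ together with $z^n=((a,b),\star,\ldots,\star)$, and put
\[
W_{a,b}=\sum_{j^n\in\mathcal{C}_{a,b}}e_{j^n}e_{j^n}^T,\qquad F_a=\omega_0\sum_bW_{a,b}.
\]
By tightness, each of these sequences has probability $4^{-n}/|\mathcal{B}|$. Let $f\in\mathcal{V}_Z$ vanish at $\star$, and apply~\eqref{eq:design} to the function
\[
f(z_1)\,\one\{z_2=\cdots=z_n=\star\}\prod_{i=1}^ne_{j_i}^TM_ie_{j_i}.
\]
This shows that the two sides of
\begin{equation}
\sum_{a,b}f(a,b)W_{a,b}=|\mathcal{B}|\,\E[f(A,B)]\,\Id\label{eq:op}
\end{equation}
have the same inner product with every $M_1\otimes\cdots\otimes M_n$ with symmetric factors. Both sides lie in the span of such matrices, so~\eqref{eq:op} holds.

Take $f$ to be $\omega_0\one\{T=t\}$, $\omega_0c_TS$ and $\one\{A=a\}(\omega_b(B)-\omega_0)$ in turn. We obtain
\[
F_{(t,0)}+F_{(t,1)}=\Id,\qquad\sum_tc_tF_{(t,1)}=0,\qquad F_a=\sum_{b'}\omega_b(b')W_{a,b'}.
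\]
Since $\omega_b\ge0$ and $\omega_b(b)=1$, every $j^n\in\mathcal{C}_{a,b}$ satisfies
\[
e_{j^n}e_{j^n}^T\preceq W_{a,b}\preceq F_a\preceq\Id
\]
in the semidefinite order. Hence $F_ae_{j^n}=e_{j^n}$. As $b$ and $j^n$ vary, these vectors span the range of $F_a$, so $F_a$ is a projection. The matrices $F_{(t,1)}$ therefore form a solution, and $F_{(1,1)}\ne0$ by the choice of $q$. By Proposition~\ref{prop:system}, $w$ survives.

\smallskip
\noindent\emph{The region.}
Each $\mathscr{I}_{X^n,Y^n}$ is convex and contains the origin. Hence $\Iinf\cap\mathscr{E}_1$ consists of the points $(0,t,t)$ with $0\le t\le G_{R^*}(X^n\to Y^n)/n$ for some $n$. By what we have shown, it contains those with $0\le t<r$ and none with $t>r$, and it contains $(0,r,r)$ if and only if $w$ survives. This proves part~3.

For part~2, we apply Proposition~\ref{prop:tests} to the other five sets. The pmf is strictly positive, which settles $\mathscr{E}_2$ and $\mathscr{E}'_2$. The functions $p(x|\cdot)$ are linearly independent, and hence so are the vectors $p_{Y|X}(\cdot|x)$, which settles $\mathscr{E}'_1$. Since $X$ is uniform, $y=(\star,0)$ satisfies
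\[
\sum_xp(y|x)=|\mathcal{X}|\,p(y)=\frac{\dim\mathcal{V}}{12}\ge\frac{3(N+1)}{12}>1,
\]
which settles $\mathscr{E}_3$. Since $|\mathcal{X}|=\dim\mathcal{V}\le|\mathcal{Y}|/2$, some $x$ has $\sum_yp(x|y)>1$, which settles $\mathscr{E}'_3$. Theorem~\ref{thm:edges} now gives part~2.

\smallskip
\noindent\emph{Block length.}
For fixed $n$, a tight design is determined by its support. We can list the tight designs and test by linear programming whether $p_{Y^n}$ is a mixture of them. A computable bound on the least $n$ would thus contradict part~3. This proves part~4.\hfill\IEEEQEDclosed

\smallskip
Theorem~\ref{thm:main} does not address alphabets of a fixed size. Nor does it say whether closedness of the whole region $\Iinf$ is decidable, since the regions constructed here are never closed.

\appendix

\subsection{Proof of Theorem~\ref{thm:edges}}\label{app:edges}

Write $\bar\alpha=H(X|Y)$ and $\bar\beta=H(Y|X)$, and assume by symmetry that $\bar\alpha\ge\bar\beta$. The sets $\frac1n\mathscr{I}_{X^n,Y^n}$ are convex, and each is contained in those indexed by multiples of $n$~\cite[Proposition~2]{egw}. Hence $\Iinf$ is convex.

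For $(\alpha,\beta)\in[0,\bar\alpha]\times[0,\bar\beta]$, call the point with $\gamma=-\min\{\alpha,\beta\}$ the \emph{floor point} over $(\alpha,\beta)$. By~\eqref{eq:closure}, every point of $\cl(\Iinf)$ lies on a segment that joins a floor point to a point of $\mathscr{I}_{XY}$ with the same $(\alpha,\beta)$.

We first find $U_0$ with
\begin{equation}
U_0\ind X^n,\qquad U_0\ind Y^n,\qquad H(Y^n|X^n,U_0)=o(n).\label{eq:U0}
\end{equation}
Write $p_{X^nY^n}$ as a mixture of vertices of the polytope of couplings of $p_{X^n}$ and $p_{Y^n}$, and let $U_0$ be the vertex. The two independence conditions then hold. The support of a vertex is a forest in the bipartite graph on $\mathcal{X}^n$ and $\mathcal{Y}^n$, since mass could otherwise be shifted in both directions around a cycle. Root each tree, and assign to each edge half the marginal probability of its endpoint farther from the root. Distinct edges use distinct endpoints, so the assigned numbers sum to at most $1$. By Gibbs' inequality and the law of large numbers,
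\[
H(X^n,Y^n|U_0)\le1+\E\max\{-\log p(X^n),\,-\log p(Y^n)\}=nH(X)+o(n).
\]
Subtracting $H(X^n|U_0)=nH(X)$ gives~\eqref{eq:U0}.

For any $U$, the functional representation lemma~\cite[p.~626]{nit} gives $W\ind(X^n,U)$ with $H(Y^n|X^n,U,W)=0$. We call $(U,W)$ the \emph{$Y$-completion} of $U$. It has $\beta=\bar\beta$ and the same $v_X$ as $U$. Since $I(X^n,Y^n;W|U)=H(Y^n|X^n,U)$, the completion changes each coordinate of $v$ by at most $H(Y^n|X^n,U)/n$. The $X$-completion is defined symmetrically.

Each row below gives points of $\Iinf$ that satisfy the stated equations exactly and converge to the stated floor point.
\begin{center}
\begin{tabular}{|c|l|c|c|}
\hline
 & Choice of $U$ & Exact equations & Limit is the floor point over\\
\hline\hline
(a) & $U_0$ & $v_X=v_Y=0$ & $(\bar\beta,\bar\beta)$\\
(b) & $Y$-completion of (a) & $v_X=0,\ \beta=\bar\beta$ & $(\bar\beta,\bar\beta)$\\
(c) & $X$-completion of (a) & $v_Y=0,\ \alpha=\bar\alpha$ & $(\bar\alpha,\bar\beta)$\\
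(d) & $Y$-completion of (c) & $\alpha=\bar\alpha,\ \beta=\bar\beta$ & $(\bar\alpha,\bar\beta)$\\
(e) & Strong functional representation & $v_X=0,\ \beta=\bar\beta$ & $(0,\bar\beta)$\\
(f) & Slepian--Wolf index of $Y^n$ & $\alpha=0$ & $(0,\bar\beta)$\\
\hline
\end{tabular}
\end{center}
Row (e) uses~\cite{sfrl}, which gives $U\ind X^n$ with $H(Y^n|X^n,U)=0$ and $I(X^n;U|Y^n)\le\log(nI(X;Y)+1)+4$. Row (f) uses~\cite{sw} and Fano's inequality, which give a function $U$ of $Y^n$ with $H(U)\le n\bar\beta+o(n)$ and $H(Y^n|X^n,U)=o(n)$. Let (e$'$) and (f$'$) be these two rows with $X$ and $Y$ exchanged.

By convexity, $\Iinf$ contains the floor points over
\begin{itemize}
\item $(\beta,\beta)$ for $0\le\beta<\bar\beta$, by (a) and the origin;
\item $(\alpha,\bar\beta)$ for $0<\alpha<\bar\beta$, by (b) and (e);
\item $(\bar\alpha,\beta)$ for $0<\beta<\bar\beta$, by (c) and (e$'$).
\end{itemize}
The floor is planar on each side of the line $\alpha=\beta$, so convex combinations of these points give all floor points over the interior of the rectangle. For each $(\alpha,\beta)$ covered so far, convexity then gives every point of $\cl(\Iinf)$ over it.

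The remaining pairs have $\alpha=0$, or $\beta=0$, or $\beta=\bar\beta\le\alpha$. Their floor points lie in $\mathscr{E}_1$, $\mathscr{E}'_1$ and $\mathscr{E}'_3$, respectively. All points over the corners $(\bar\alpha,0)$ and $(0,\bar\beta)$ lie in $\mathscr{E}_2$ and $\mathscr{E}'_2$. For the other remaining pairs, it suffices by convexity to find points of $\Iinf$ over $(\alpha,\beta)$ arbitrarily close to the floor. If $\alpha=0$ and $\beta<\bar\beta$, combine (f) with the origin. If $\beta=0$ and $\alpha<\bar\alpha$, combine (f$'$) with the origin. If $0<\bar\beta=\beta\le\alpha$, combine (d) with the floor point over $(\alpha',\bar\beta)$, and let $\alpha'$ increase to $\bar\beta$.

\subsection{Proof of Proposition~\ref{prop:tests}}\label{app:tests}

\begin{enumerate}
\item The vectors $p_{X^n|Y^n}(\cdot|y^n)$ are also linearly independent. If $X^n-Y^n-U$ and $U\ind X^n$, then every posterior of $Y^n$ must equal $p_{Y^n}$. Hence $U\ind(X^n,Y^n)$.

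\item If $U-X^n-Y^n$ and $p_{XY}>0$, then $X^n$ has the same support given $(y^n,u)$ as given $u$. So $H(X^n|Y^n,U)=0$ forces $H(X^n|U)=0$, and $U$ gives the same point as $X^n$.

\item Suppose that $U\ind X^n$ and $H(X^n|Y^n,U)=0$. For each $(y^n,u)$, at most one $x^n$ has $p(y^n|x^n,u)>0$. Thus
\[
\prod_{i=1}^n\sum_xp(y_i|x)=\sum_up(u)\sum_{x^n}p(y^n|x^n,u)\le1.
\]
Taking $y^n=(y,\ldots,y)$ contradicts the hypothesis.

\item Almost every square matrix $p_{XY}$ is strictly positive and nonsingular. Also $\sum_y\sum_xp(y|x)=|\mathcal{Y}|$, so the hypothesis of part~3 fails only if $p_{Y|X}$ is doubly stochastic, which happens on a null set. The same holds for $p_{X|Y}$. Hence parts 1--3 apply in both directions, and the claim follows from Theorem~\ref{thm:edges}.
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:system}}\label{app:system}

Let $\Gamma$ be the presented group. By subdividing its presentation complex, we compute a finite connected simplicial complex of dimension at most $2$ with fundamental group $\Gamma$, and a closed edge path that represents $w$. Let $\Sigma$ be the set of its nonempty faces, each viewed as a set of vertices. A \emph{step} is a pair of faces $\sigma\subset\tau$ with $|\tau|=|\sigma|+1$. Listing the vertices and edges of the path alternately gives a closed walk $\sigma_0,\sigma_1,\ldots,\sigma_\ell=\sigma_0$, in which consecutive faces form a step in one order or the other.

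\smallskip
\noindent\emph{The system.}
Every capital letter below is a variable, and a solution assigns a projection to it. For two sums of variables $\Lambda_1$ and $\Lambda_2$, the phrase ``$\Lambda_1$ commutes with $\Lambda_2$'' stands for four new variables and the linear relations
\begin{equation}
\Lambda_1=D_0+D_1,\qquad\Lambda_2=D_0+D_2,\qquad D_0+D_1+D_2=D_3.\label{eq:comm}
\end{equation}
These relations make $D_0,D_1,D_2$ mutually orthogonal, so they imply commutation. Conversely, commuting projections satisfy them with $D_0=\Lambda_1\Lambda_2$. We impose the following relations.
\begin{enumerate}
\item[(R1)] $\sum_{\sigma\in\Sigma}Q_\sigma=Q_*$.
\item[(R2)] For each step $\sigma\subset\tau$: \ $P_{\sigma,\tau}+P'_{\sigma,\tau}=\frac12Q_\sigma+\frac32Q_\tau$.
\item[(R3)] For each triangle $vxy$ and each choice of its vertex $v$: \ $P_{v,vx}+P_{vy,vxy}$ commutes with $P_{v,vy}+P_{vx,vxy}$.
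\item[(R4)] $M_i+M'_i=Q_{\sigma_i}$ for $i\in[0:\ell]$, and $M_0+M_\ell=M_*$.
\item[(R5)] For $i\in[1:\ell]$: \ $M_{i-1}+M_i$ commutes with $P_{\sigma,\tau}$, where $\{\sigma,\tau\}=\{\sigma_{i-1},\sigma_i\}$.
\end{enumerate}
List the variables as $F_1,\ldots,F_N$ with $F_1=M_0$. Put $\lambda_t=\kappa_t/(2|\Sigma|^2)\in(0,1)$, where $\kappa_t$ is given by the following table.
\begin{center}
\begin{tabular}{|c||c|c|c|c|c|}
\hline
Variable & $Q_\sigma,\ P_{\sigma,\tau},\ P'_{\sigma,\tau}$ & $Q_*$ & $M_i,\ M'_i,\ M_*$ & $D_0,\ldots,D_3$ in (R3) & $D_0,\ldots,D_3$ in (R5)\\
\hline
$\kappa_t$ & $1$ & $|\Sigma|$ & $1/4,\ 3/4,\ 1/2$ & $1,\ 1,\ 1,\ 3$ & $1/4,\ 1/4,\ 3/4,\ 5/4$\\
\hline
\end{tabular}
\end{center}

\smallskip
\noindent\emph{Soundness.}
Consider a solution. By (R1), the ranges $\mathcal{H}_\sigma$ of the $Q_\sigma$ are mutually orthogonal. Fix a step and write $P,P'$ for its two projections. By (R2), both vanish on the orthogonal complement of $\mathcal{H}_\sigma\oplus\mathcal{H}_\tau$. On $\mathcal{H}_\sigma\oplus\mathcal{H}_\tau$, put $R=P+P'-\Id$ and $\Delta=P-P'$. Expanding gives the standard identities for two projections,
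\[
R\Delta=-\Delta R,\qquad R^2+\Delta^2=\Id.
\]
By (R2), $R$ equals $-\frac12$ on $\mathcal{H}_\sigma$ and $\frac12$ on $\mathcal{H}_\tau$. So $\Delta$ exchanges these spaces and $\Delta^2=\frac34\Id$. Since $P=(\Id+R+\Delta)/2$, the block of $P$ from $\mathcal{H}_\sigma$ to $\mathcal{H}_\tau$ equals $\frac{\sqrt3}4u_{\sigma,\tau}$ for an isometry $u_{\sigma,\tau}$ of $\mathcal{H}_\sigma$ onto $\mathcal{H}_\tau$.

In (R3), multiply the two sums in both orders and compare the blocks from $\mathcal{H}_v$ to $\mathcal{H}_{vxy}$. This gives
\[
u_{vy,vxy}\,u_{v,vy}=u_{vx,vxy}\,u_{v,vx}.
\]
Denote this map by $u_{v,vxy}$. To the edge from $v$ to $x$, assign the isometry $u_{x,vx}^{-1}u_{v,vx}:\mathcal{H}_v\to\mathcal{H}_x$. Reversing the edge inverts it. If the edge lies in a triangle $\tau$, the isometry equals $u_{x,\tau}^{-1}u_{v,\tau}$, so the composition around $\tau$ is the identity. Composition along closed edge paths therefore defines a linear representation of $\Gamma$ on $\mathcal{H}_{\sigma_0}$.

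By (R4), the range of $M_i$ lies in $\mathcal{H}_{\sigma_i}$. Comparing off-diagonal blocks in (R5) shows that the isometry of the $i$-th step intertwines $M_{i-1}$ and $M_i$. Composition along the walk thus carries the range of $M_0$ onto the range of $M_\ell$, and these two ranges are orthogonal by (R4). So if $M_0\ne0$, then $w$ does not act as the identity. By Mal'cev's theorem~\cite{malcev}, every nonidentity element of a finitely generated group of real matrices survives. Hence $w$ survives.

\smallskip
\noindent\emph{A product solution.}
Suppose that $w$ has nontrivial image in a quotient of $\Gamma$ of finite order $g$. The corresponding regular cover is a simplicial complex in which each face has $g$ lifts and no lift of the walk is closed. Let $m$ be its number of vertices. Write $|z\rangle$, $z\in\mathbb{F}_2^m$, for the standard basis of $(\mathbb{R}^2)^{\otimes m}$, where $|0\rangle=e_0$ and $|1\rangle=e_3$. We use the standard embedding of a complex in a cube, which identifies each face $\tilde\sigma$ of the cover with its indicator vector in $\mathbb{F}_2^m$.

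Let $Q_\sigma$ project onto the span of the vectors $|\tilde\sigma\rangle$, where $\tilde\sigma$ runs over the lifts of $\sigma$. A step $\sigma\subset\tau$ lifts to $g$ disjoint pairs $\tilde\sigma\subset\tilde\tau$, each of which is a one-dimensional subcube. Let $P_{\sigma,\tau}$ and $P'_{\sigma,\tau}$ project onto the spans of the vectors
\[
\tfrac12|\tilde\sigma\rangle+\tfrac{\sqrt3}2|\tilde\tau\rangle\qquad\text{and}\qquad-\tfrac12|\tilde\sigma\rangle+\tfrac{\sqrt3}2|\tilde\tau\rangle,
\]
respectively. These are product vectors, with $e_2$ or $e_4$ in the coordinate where $\tilde\sigma$ and $\tilde\tau$ differ. Then (R2) holds, and (R1) defines a projection $Q_*$. The four faces in (R3) lift to $g$ disjoint two-dimensional subcubes. On each of them, the two sums act as $e_2e_2^T\otimes\Id$ and $\Id\otimes e_2e_2^T$, so they commute.

Lifting the walk defines a permutation $\theta$ of the lifts of $\sigma_0$ with no fixed point. Give these lifts independent fair bits $\xi$, and mark $\tilde\sigma$ if $\xi(\tilde\sigma)=1$ and $\xi(\theta\tilde\sigma)=0$. Each lift is marked with probability $1/4$, and $\theta$ sends marked lifts to unmarked ones. Let $M_i$ project onto the span of the $i$-th faces of the lifted walks that start at marked lifts. Then (R4) defines projections $M'_i$ and $M_*$. On each lift of the $i$-th step, $M_{i-1}+M_i$ is either zero or the identity, so (R5) holds.

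Every variable, including those in~\eqref{eq:comm}, is now supported on a family of disjoint subcubes of dimension at most $2$. On each subcube it is diagonal in a product basis that uses $\{e_2,e_5\}$ or $\{e_4,e_1\}$ in each free coordinate. Adding the standard basis vectors outside these subcubes gives a product eigenbasis of the whole space. So we have a random product solution. Counting ranks lift by lift gives $\E\tr F_t=\kappa_tg$.

\smallskip
\noindent\emph{Filling a fixed fraction of the cube.}
This solution occupies only $|\Sigma|g$ of the $2^m$ points, so we pack translates of it. Choose $d$ with $|\Sigma|^2g<2^d\le2|\Sigma|^2g$. We claim that some linear map $\eta:\mathbb{F}_2^m\to\mathbb{F}_2^d$ is injective on the faces of the cover, including the empty face.

Define $\eta$ one vertex at a time, keeping it injective on the faces whose vertices have all been treated. When a vertex $\tilde v$ is added, there are at most $|\Sigma|$ new faces. Each has the form $\{\tilde v\}\cup\tilde\sigma$ for an old face $\tilde\sigma$, so the new faces have distinct images for any value of $\eta(\tilde v)$. There are at most $|\Sigma|g$ old faces. Hence at most $|\Sigma|^2g<2^d$ values of $\eta(\tilde v)$ make a new face collide with an old one, and we choose any other value. This proves the claim.

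The translates of the set of faces by the elements of $\ker\eta$ are then pairwise disjoint. A translation acts on each tensor factor either trivially or by exchanging $|0\rangle$ and $|1\rangle$, which sends $e_j$ to $\pm e_{3-j}$. It also maps subcubes to subcubes. Since the relations are homogeneous, the sum of all the translated solutions is again a product solution. Its expected traces are $\kappa_tg|\ker\eta|$, and
\[
g\,|\ker\eta|\ge g\,2^{m-d}\ge\frac{2^m}{2|\Sigma|^2}.
\]
Use this solution with probability $2^m/(2|\Sigma|^2g|\ker\eta|)$, and use the zero solution otherwise. Then $\E\tr F_t=2^m\lambda_t$ for all $t$, as required.

\end{document}
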